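# The matrix-vector complexity of compressive spectral embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressive spectral embedding of Ramasamy and Madhow applies a polynomial in a symmetric $n\times n$ matrix of norm at most one to $O(\epsilon^{-2}\log n)$ random vectors. It recovers all distances of a spectral embedding with relative error $\epsilon$ and additive error $\delta$. We ask how many of these matrix-vector products an arbitrary adaptive, randomized algorithm can save. Our results assume that the errors are below an absolute constant and that $n$ is at least a fixed polynomial in the other parameters.

For the embedding by the eigenvectors above a threshold $\lambda_*$, with a spectral gap of half-width $\gamma\le(1-\lambda_*^2)/100$ at the threshold and with $\delta\le\epsilon$, the complexity is
$$\Theta\Big(\frac{\sqrt{1-\lambda_*^2}}{\gamma}\cdot\log\frac{2\epsilon}{\delta}\cdot\frac{\log n}{\epsilon^2}\Big).$$
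With a suitable filter, the original algorithm is therefore optimal up to a constant when $\delta\le\epsilon^2$.

For each bounded Borel weighing function, we also define a quantity $\Phi$ in terms of polynomial approximation. Whenever $\Phi$ is finite and nonzero, $\Phi\log n$ products are necessary and sufficient, up to logarithmic factors not involving $n$, constant factors in the errors, and a 1% margin in the norm bound.

## 1 Introduction

Clustering and classification use a spectral embedding through the distances between its points. Ramasamy and Madhow [1] showed that these distances can be found without computing eigenvectors. Their cost is a product of two factors: the degree of a polynomial filter, and the number of random vectors that pass through it. One might hope to avoid paying both, by sharing work between the vectors or by choosing them adaptively. We determine how far this is possible.

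Let $S$ be a real symmetric $n\times n$ matrix with spectrum in a known set $\Sigma\subseteq[-1,1]$, and let $f$ be a weighing function. The normalized distances of the embedding are
$$d_{ij}=\|f(S)x_{ij}\|,\qquad x_{ij}=(e_i-e_j)/\sqrt2 .$$
An algorithm sees $S$ only through exact products $v\mapsto Sv$. It may be adaptive and randomized, and all other computation is free. We call it *$(\epsilon,\delta)$-accurate on $\Sigma$* if, for every such $S$, with probability at least $2/3$ it returns numbers satisfying
$$|\hat d_{ij}-d_{ij}|\le\epsilon d_{ij}+\delta\qquad\text{for all }i\ne j.\tag{1}$$
If a polynomial of degree $L$ is within $\delta/2$ of $f$ on $\Sigma$, Theorem 1 of [1] achieves (1) with $O(L\epsilon^{-2}\log n)$ products.

**Approach and contributions:** We assume that $\epsilon,\delta$ are below an absolute constant and that $n$ is polynomially large in the other parameters.

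The first result concerns the step function $f(x)=\mathbf 1\{x\ge\lambda_*\}$ used in the experiments of [1]. Write $w=\sqrt{1-\lambda_*^2}$, and suppose that no eigenvalue lies in $(\lambda_*-\gamma,\lambda_*+\gamma)$, where $\gamma\le w^2/100$. For $\delta\le\epsilon$ the complexity is
$$\Theta(L_*\epsilon^{-2}\log n),\qquad L_*=\frac w\gamma\log\frac{2\epsilon}\delta\tag{2}$$
(Theorems 1 and 3). The costs of the gap, the additive error, the relative error and the number of points all multiply.

The second result treats each Borel function $f:[-1,1]\to[-1,1]$ individually. Let $L(\tau,D)$ be the least degree of a real polynomial $P$ with
$$|P-(f^2+D^2)|\le\tau(f^2+D^2)\quad\text{on }[-1,1].$$
A distance of size $D$ must be found to relative accuracy $\xi_D=\epsilon+\delta/D$. Define
$$\Phi=\sup\big\{(\tau/\xi_D)^2L(\tau,D):\ 0<D\le1,\ \xi_D\le\tau\le1/2\big\},\tag{3}$$
and suppose $0<\Phi<\infty$. At constant multiples of the errors $(\epsilon,\delta)$, we show that $\Omega(\Phi\log n/\log(1/\delta))$ products are necessary for $\|S\|\le1$, and that $O(\Phi\log n\,\log^6(\Phi/\epsilon\delta))$ suffice for $\|S\|\le1/1.01$ (Theorems 2 and 4). A margin of $1.01$ in the norm is also used in [1].

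Two ideas underlie the lower bounds:

- A rotation of $\mathbb C^m$ through an angle of order $\eta$ can be hidden in unitary noise so that each adaptive product reveals only $O(m\eta)$ bits about it. This follows from an explicit likelihood and the concavity of $\log\det$.
- If the embedding distinguishes eigenvalues that are $\eta$ apart, its distances reveal $\Omega(m\epsilon^{-2}\log m)$ bits about the rotation. Small explicit matrices turn a spectral gap, or the failure of polynomial approximation, into sensitivity of this kind.

## 2 Related work

Filtered random vectors are also used for effective resistances [3] and spectral clustering [4]. The Johnson–Lindenstrauss (JL) dimension $\epsilon^{-2}\log n$ is optimal [5], and the number of bits needed to store the distances is known [6]. Section 3.2 borrows the encoding idea of those papers. Their results do not bound the number of products, since a single exact product can carry arbitrarily many bits.

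The closest lower bounds for general functions are due to Dereziński, Epperly and Meyer [8], who build on Chewi et al. [7]. They show that estimating $\operatorname{tr}f(S)$ takes a number of products proportional to an approximation degree of $f$. Chen et al. [9] prove a degree bound for linear systems with complex spectra. These bounds account for the depth of one Krylov sequence and have no factor for the number of sequences.

Product bounds are known when the output is a $k$-dimensional subspace. Simchowitz, El Alaoui and Recht [10] prove $\Omega(k\log n/\sqrt{\mathrm{gap}})$ for PCA, and Zhang et al. [11] prove $\Omega(\min\{n,k/\sqrt\epsilon\})$ for spectral low-rank approximation. Compressive embedding does not output that subspace, and its cost is independent of $k$. Like [10], we bound a moment of a likelihood ratio. We know of no published lower bound for (1) that multiplies the degree by the JL dimension.

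Our noise is Hua's Poisson kernel [14], whose connection with matrix Cauchy distributions is familiar in scattering theory [15]. Conditioning a Haar matrix on queries appears in [8]. Montanaro and Shao [12] turn polynomial inapproximability into tridiagonal matrices in a different query model, and Section 3.5 uses a related step. The upper bounds use multilevel Monte Carlo, which Hallman and Troester [13] applied to trace estimation.

## 3 Lower bounds

The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may change between occurrences. For a Hermitian matrix $A$, write $A[i,j]=x_{ij}^TAx_{ij}$. Chebyshev polynomials are denoted by $T_j$. An algorithm for one dimension also serves smaller dimensions, by padding the input with a known diagonal block.

### 3.1 Hiding a rotation in unitary noise

Let $O$ be Haar distributed on the unitary group $\mathbb U(m)$, and let $\|Z\|<1$. By Hua's formula [14], the unitary matrix
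$$\phi_Z(O)=(I-ZZ^*)^{-1/2}(O+Z)(I+Z^*O)^{-1}(I-Z^*Z)^{1/2}$$
has density
$$p_Z(U)=\det(I-Z^*Z)^m\,|\det(I-Z^*U)|^{-2m}\tag{4}$$
with respect to Haar measure. Direct multiplication gives
$$\det(I-Z^*\phi_Z(O))=\det(I-Z^*Z)/\det(I+Z^*O).\tag{5}$$
For $0<\eta\le1$ and unitary $R$, let $\mathbb P_{\eta,R}$ be the law (4) with $Z=rR$ and $r=e^{-\eta}$.

*The likelihood of a transcript.* Consider an algorithm that makes $q<m$ products with $U$ or $U^*$. Its transcript includes its random seed. We may assume that each query is a unit vector orthogonal to all vectors whose image under the queried matrix is already known. At the end the algorithm knows that $UV=W$, where $V$ and $W$ are $m\times q$ isometries.

If $U$ is Haar distributed, then given the transcript,
$$U=WV^*+W_\perp U'V_\perp^*,\qquad U'\text{ Haar on }\mathbb U(m-q).$$
This follows by induction: each query is fixed by the past and, after a change of basis, reveals one column or one row of the remaining Haar block. Hence the transcript under $\mathbb P_{\eta,R}$ has density $\ell_{\eta,R}=\mathbb E_{U'}\,p_{rR}(U)$ relative to the transcript under Haar measure.

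We compute this density for $R=I$. The general case follows on replacing $W$ by $R^*W$. Put $B=V^*W$, and now let $Z^*=rV_\perp^*(I-rWV^*)^{-1}W_\perp$. Then
$$\det(I-rU)=\det(I-rB)\det(I-Z^*U').$$
For $y\in\mathbb C^{m-q}$, the vector $u=(I-rWV^*)^{-1}W_\perp y$ is the orthogonal sum $rWV^*u+W_\perp y$. Therefore
$$\|V_\perp^*u\|^2=\|y\|^2-(1-r^2)\|V^*u\|^2,\qquad V^*u=Yy,\quad Y=(I-rB)^{-1}V^*W_\perp .$$
It follows that $\|Z\|\le r$ and $I-ZZ^*=(1-r^2)(I+r^2Y^*Y)$. Since $V^*W_\perp W_\perp^*V=I-BB^*$, we obtain
$$\det(I-Z^*Z)=\frac{(1-r^2)^{m-q}\det H}{|\det(I-rB)|^2},\qquad H=(1+r^2)I-r(B+B^*).$$
Applying (4) and (5) in dimension $m-q$ gives
$$\mathbb E|\det(I-Z^*U')|^{-2m}=\det(I-Z^*Z)^{-(m+q)}\,\mathcal E,\qquad\mathcal E=\mathbb E|\det(I+Z^*O)|^{2q}.$$
Combining these identities,
$$\ell_{\eta,I}=(1-r^2)^{q^2}\,|\det(I-rB)|^{2q}\,(\det H)^{-(m+q)}\,\mathcal E .$$

To bound $\mathcal E$, use the dual Cauchy identity for Schur polynomials,
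$$\det(I+Z^*O)^q=\sum_\lambda s_{\lambda'}(1^q)\,s_\lambda(Z^*O).$$
By Schur orthogonality the terms are orthogonal, and $\mathbb E|s_\lambda(Z^*O)|^2=s_\lambda(Z^*Z)/s_\lambda(I)\le r^{2|\lambda|}$. The Cauchy identity then gives
$$1\le\mathcal E\le\sum_\lambda s_{\lambda'}(1^q)^2r^{2|\lambda|}=(1-r^2)^{-q^2}.$$
The eigenvalues of $H$ and the squared singular values of $I-rB$ lie in $[(1-r)^2,4]$. So for every transcript,
$$\log\ell_{\eta,R}=mq\eta-m\log\det H_{\eta,R}+O\big(q^2\log(2/\eta)\big),\tag{6}$$
where $H_{\eta,R}=2\cosh(\eta)I-V^*R^*W-W^*RV$ is positive definite.

*Comparing three likelihoods.* Let $J$ be Hermitian with $J^2=I$, and put $R=e^{i\eta J/2}$. Define $\eta'$ by $\cosh\eta'=\cos(\eta/2)\cosh\eta$. Then $\eta/2\le\eta'\le\eta$, because
$$\cosh(\eta/2)\le1+\eta^2/4\le(1-\eta^2/8)(1+\eta^2/2).$$
The identity $I+R^2=2\cos(\eta/2)R$ gives
$$\tfrac12\big(H_{\eta',I}+H_{\eta',R^2}\big)=\cos(\eta/2)\,H_{\eta,R}.$$
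By concavity of $\log\det$ and (6), every transcript satisfies
$$\ell_{\eta,R}^2\le e^{E}\,\ell_{\eta',I}\,\ell_{\eta',R^2},\qquad E=mq\eta+Cq^2\log(2/\eta).$$
Take square roots, integrate over the event that the algorithm outputs $J$, and apply Cauchy–Schwarz. This gives
$$\mathbb P_{\eta,R}(\text{output }J)^2\le e^E\,\mathbb P_{\eta',I}(\text{output }J).$$
The law on the right does not depend on $J$, so we may sum over $J$.

**Lemma 1.** *Let $0<\eta\le1$, let $\mathcal J$ be a finite set of Hermitian involutions of $\mathbb C^m$, and write $\mathbb P_J=\mathbb P_{\eta,\exp(i\eta J/2)}$. Every algorithm making $q<m$ products with $U$ or $U^*$ satisfies*
$$\sum_{J\in\mathcal J}\mathbb P_J(\text{output }J)^2\le\exp\big(mq\eta+Cq^2\log(2/\eta)\big).$$

### 3.2 Encoding a graph in the distances

Let $\Gamma$ be a Borel function from the unit circle to $[-1,1]$, with harmonic extension $\widetilde\Gamma$. Suppose that
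$$\big|\widetilde\Gamma(e^{-\eta+i\eta/2})-\widetilde\Gamma(e^{-\eta-i\eta/2})\big|\ge\Delta,\qquad0<\xi\le\Delta/200,\qquad m\ge(\eta\xi)^{-C}.\tag{7}$$
We show that estimates of all $\Gamma(U)[i,j]$ to within $\xi$ identify $J$ in a large family.

Put $s=\lfloor(\Delta/100\xi)^2\rfloor\ge4$. By padding, assume that $m=4p$ with $s$ dividing $p$. Consider the $s$-regular bipartite graphs whose $p\times p$ biadjacency matrix is an $s\times s$ array of permutation matrices. Their number is
$$((p/s)!)^{s^2}\ge(p/es)^{ps}\ge\exp(c\,ms\log m).$$
Every $s$-regular bipartite graph has a signed adjacency matrix of norm at most $2\sqrt{s-1}$ [16]. For each graph, fix one and divide it by $2\sqrt s$ to obtain $A$. Set
$$J=\begin{pmatrix}A&\sqrt{I-A^2}\\ \sqrt{I-A^2}&-A\end{pmatrix}.$$
This is a symmetric involution with trace zero.

Draw $U$ from $\mathbb P_J$, and put $b=\operatorname{tr}(J\Gamma(U))/m$. Replacing $O$ by $\zeta O$ in $\phi_{rR}(O)$ and averaging over $|\zeta|=1$ shows that $\mathbb EU^k=(rR)^k$ for all $k\ge0$. These moments determine the expected spectral measure, so $\mathbb E\Gamma(U)=\widetilde\Gamma(rR)$. Thus $|\mathbb Eb|\ge\Delta/2$. Since $|b|\le1$, we have $|b|\ge\Delta/4$ with probability at least $\Delta/4$.

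By (4), the law of $U$ is invariant under conjugation by the unitaries commuting with $J$. These form the group $\mathbb U(m/2)\times\mathbb U(m/2)$. The average of $\Gamma(U)$ over such conjugations is $aI+bJ$, where $a=\operatorname{tr}\Gamma(U)/m$, and $a,b$ are constant along the orbit.

Each $\Gamma(U)[i,j]$ is a $2$-Lipschitz function of the conjugating matrix in Frobenius norm. On this group, such a function deviates from its mean by more than $\xi$ with probability at most $2e^{-cm\xi^2}$ [17]. Hence, outside an event of probability $2m^2e^{-cm\xi^2}\le\Delta/8$,
$$|\Gamma(U)[i,j]-(a-bA_{ij})|\le\xi\qquad\text{for all distinct }i,j\le2p.$$

Suppose that this holds, that $|b|\ge\Delta/4$, and that the estimates are accurate. Compare each estimate with the one for the pair $(1,2)$, which is never an edge. The difference is at most $4\xi$ for a non-edge, and at least $\Delta/(8\sqrt s)-4\xi>8\xi$ for an edge. So an estimator with success probability $2/3$ recovers $J$ with probability at least $\Delta/12$. For $q<m$, Lemma 1 now gives
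$$c\,ms\log m\le mq\eta+Cq^2\log(2/\eta)+2\log(12/\Delta).$$
If $q\le(c/2)\eta^{-1}s\log m$, then (7) implies that $q<m$ and that the last two terms total at most $m$. This is a contradiction.

**Lemma 2.** *Under (7), estimating all $\Gamma(U)[i,j]$ to within $\xi$, with probability $2/3$ for every $U\in\mathbb U(m)$, takes at least $c\eta^{-1}(\Delta/\xi)^2\log m$ products with $U$ or $U^*$.*

### 3.3 From unitary to symmetric matrices

Lemma 2 involves averages of a function. We now replace them by two of its values. Let $G:[-1,1]\to[0,1]$ be Borel, and suppose that
$$|G(t_1)-G(t_2)|\ge\Delta>0\quad\text{for some }t_1,t_2\in[-\tfrac12,\tfrac12]\text{ with }|t_1-t_2|\le\eta\le1.\tag{8}$$
Consider the task of estimating all $G(X)[i,j]$ to within $\xi\le c\Delta$, for real symmetric $N\times N$ matrices $X$ with $\|X\|\le1$. We claim that for $N\ge(\eta\xi)^{-C}$ it takes at least
$$c\,\eta^{-1}(\Delta/\xi)^2\log N\tag{9}$$
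products with $X$.

Put $t_0=(t_1+t_2)/2$ and $\omega(s)=G(t_0+s)-G(t_0-s)$. Choose $s\in(0,1/2]$ at which $|\omega(s)|/\sqrt{\max(s,\eta)}$ is at least half its supremum, and put $\sigma=\max(s,\eta)$. Then
$$|\omega(s)|\ge\tfrac12\Delta\sqrt{\sigma/\eta},\qquad|\omega(z)|\le2|\omega(s)|\sqrt{z/\sigma}\quad(\sigma\le z\le1/2).\tag{10}$$
It suffices to prove a lower bound of $c\sigma^{-1}(\omega(s)/\xi)^2\log N$.

Suppose first that $\beta=10^6\sigma$ is below a small absolute constant. With $\alpha=\beta/4$ and $y=\frac14\sin(\theta+\beta/2)$, define
$$X_\pm(\theta)=t_0I+\begin{pmatrix}\pm s&0&\alpha\\0&\pm s&y\\ \alpha&y&\mp s\end{pmatrix}.$$
The vector $(y,-\alpha,0)$ has eigenvalue $t_0\pm s$ for every $\theta$. The other eigenvalues are $t_0+z$ and $t_0-z$, where $z=\sqrt{s^2+\alpha^2+y^2}\le1/2$. Diagonalizing the remaining $2\times2$ block gives
$$\Gamma(e^{i\theta}):=G(X_+)_{11}-G(X_-)_{11}=(1-v)\,\omega(s)+v\,\frac sz\,\omega(z),\qquad v=\frac{\beta^2}{\beta^2+\sin^2(\theta+\beta/2)}.$$
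By (10) and $z\ge\alpha$, the last term is at most $|\omega(s)|/250$ in absolute value.

As $\beta\to0$, the harmonic extension of $v$ at $e^{-\beta-i\beta/2}$ and at $e^{-\beta+i\beta/2}$ tends to
$$\frac1\pi\int_{\mathbb R}\frac{du}{(1+u^2)(1+(u-a)^2)}=\frac2{4+a^2}$$
with $a=0$ and $a=1$ respectively. For small $\beta$ the two values therefore differ by at least $1/20$. So Lemma 2 applies to $\Gamma$ at scale $\beta$, with difference $|\omega(s)|/25$. In this case put $X(\theta)=X_+\oplus X_-$.

Otherwise $\sigma\ge c$, and we take
$$X(\theta)=t_0I+s\begin{pmatrix}\sin\theta&\cos\theta\\ \cos\theta&-\sin\theta\end{pmatrix}.$$
Then $\Gamma=G(X)_{11}$ is a constant plus $\frac12\omega(s)\sin\theta$. Lemma 2 applies at scale $1$, with difference $c|\omega(s)|$.

In both cases, substitute $U\in\mathbb U(\lfloor N/12\rfloor)$ for $e^{i\theta}$ in $X(\theta)$. The result is a Hermitian block matrix of norm at most one, and a product with it costs $O(1)$ products with $U$ and $U^*$. Pass to its real form $\left(\begin{smallmatrix}\operatorname{Re}&-\operatorname{Im}\\ \operatorname{Im}&\operatorname{Re}\end{smallmatrix}\right)$, an operation that commutes with applying $G$. Estimates for this real matrix give every $\Gamma(U)[i,j]$ to within $2\xi$. This proves (9).

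*Transfer to embeddings.* Let $S(t)$ be a $\kappa\times\kappa$ real symmetric matrix polynomial whose spectrum lies in $\Sigma$ for $|t|\le1$. Suppose that a product with the block matrix $S(X)$ costs $O(1)$ products with $X$, and that
$$\|f(S(t))e_1\|^2+D^2=M\,G(t)\tag{11}$$
for some $D\ge0$ and $M>0$. For indices in the first block of $S(X)$, we have $d_{ij}^2+D^2=M\,G(X)[i,j]$, and in particular $d_{ij}\le\sqrt M$. If $\epsilon+\delta/\sqrt M\le\xi\le1$, then (1) determines $G(X)[i,j]$ to within $3\xi$. Taking $N=\lfloor n/\kappa\rfloor$ in (9) gives our main tool.

**Lemma 3.** *Let $S(t)$ be as above, with $G:[-1,1]\to[0,1]$ satisfying (8) and (11). If $\epsilon+\delta/\sqrt M\le\xi\le c\Delta$ and $n\ge(\kappa/\eta\xi)^C$, every algorithm that is $(\epsilon,\delta)$-accurate on $\Sigma$ makes at least $c\eta^{-1}(\Delta/\xi)^2\log n$ products.*

### 3.4 Embedding the leading eigenvectors

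Take the step function and the parameters of (2). We construct a vector whose small projection on the leading eigenvector oscillates rapidly with $t$.

Let $K\ge44$ be even, put $b_l=1+l/K$ for $1\le l\le K$, and let $\mathbf u=K^{-1/2}(1,\dots,1)^T$. Define
$$S(t)=\lambda_*I+\begin{pmatrix}\gamma+(1-\lambda_*)t^2/4&wt/4&\gamma\mathbf u^T\\ wt/4&-\gamma-(1+\lambda_*)t^2/4&0\\ \gamma\mathbf u&0&-\gamma\operatorname{diag}(b_l^2)\end{pmatrix}.$$
Only a $2\times2$ corner depends on $t$. A product with $S(X)$ therefore costs $O(1)$ products with $X$, whatever $K$ is.

*The spectrum.* Let $Q(t)$ be the nonzero $2\times2$ corner of $S(t)-S(0)$. For $|t|\le1$, the matrix $\frac12(1-\lambda_*)I-Q(t)$ has diagonal entries at least $(1-\lambda_*)/4$ and $(1+\lambda_*)t^2/4$. The product of these bounds is $(wt/4)^2$, so the matrix is positive semidefinite. Likewise $Q(t)\succeq-\frac12(1+\lambda_*)I$. Also
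$$\|S(0)-\lambda_*I\|\le5\gamma\le(1-|\lambda_*|)/2 .$$
Hence $\|S(t)\|\le1$. By interlacing, $S(t)-\lambda_*I$ has one eigenvalue $\gamma u(t)\ge\gamma$, and all the others are at most $-\gamma$. The required gap is thus present for every $t$.

The leading unit eigenvector is
$$v=v_1\left(1,\ \frac{wt/4}{\gamma u+\gamma+(1+\lambda_*)t^2/4},\ \Big(\frac{K^{-1/2}}{u+b_l^2}\Big)_{l\le K}\right).\tag{12}$$
Put $\bar t=40\gamma/w\le2/5$. On $[0,\bar t]$, formula (12) gives $v_1^2\ge1/27$. The triangle inequality gives $u(0)\le2$. The Rayleigh quotient at $(1,1,0)$ gives
$$\gamma u(\bar t)\ge10\gamma-400\gamma^2/w^2\ge6\gamma .$$

*An oscillating projection.* Let
$$\vartheta(u)=\sum_l\arctan(\sqrt u/b_l),\qquad\varphi(u)=1-\cos2\vartheta(u).$$
We have the Chebyshev–Markov representation
$$\cos2\vartheta(u)=\frac{\prod_l(b_l+i\sqrt u)^2+\prod_l(b_l-i\sqrt u)^2}{2\prod_l(u+b_l^2)}.$$
This is a real rational function of $u$, and it tends to $1$ at infinity because $K$ is even. Hence $\varphi(u)=\sum_lx_l/(u+b_l^2)$, where
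$$|x_l|=\frac{\prod_j(b_j+b_l)^2}{2\prod_{j\ne l}|b_j^2-b_l^2|}\le(16e)^K.$$
For the last inequality, the product in the denominator is at least
$$(2/K)^{K-1}(l-1)!\,(K-l)!\ge K!/K^K\ge e^{-K}.$$

By (12), the unit vector $(0,0,x)/\|x\|$ has squared projection $MG(t)$ on $v$, where
$$G(t)=\tfrac14v_1^2\,\varphi(u(t))^2\in[0,1],\qquad M=\frac4{K\|x\|^2}\ge100^{-2K}.$$
A fixed orthogonal change of basis takes this vector to $e_1$. So (11) holds with $D=0$.

The derivative of $\arctan(y/b_l)$ is at least $1/7$ for $y\in[\sqrt2,\sqrt6]$, so $\vartheta(6)-\vartheta(2)\ge K/7$. As $t$ runs over $[0,\bar t]$, the continuous function $\vartheta(u(t))$ therefore passes through at least $K/11-1$ consecutive multiples of $\pi/2$. Two successive first hitting times are at most $22\bar t/K$ apart. At one of them $\varphi=0$, and at the other $\varphi=2$. So (8) holds with
$$\Delta=1/27,\qquad\eta=880\gamma/(wK).$$

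Finally, let $K$ be the largest even integer not exceeding $44+\log_{100}(\epsilon/\delta)$. Then $\delta/\sqrt M\le C\epsilon$ and $1/\eta=\Theta(L_*)$. Lemma 3 with $\xi=C\epsilon$ gives the following.

**Theorem 1.** *Let $|\lambda_*|<1$, $0<\gamma\le(1-\lambda_*^2)/100$, $0<\delta\le\epsilon\le c$ and $n\ge(L_*/\epsilon)^C$. For $f(x)=\mathbf 1\{x\ge\lambda_*\}$, every algorithm that is $(\epsilon,\delta)$-accurate on $[-1,1]\setminus(\lambda_*-\gamma,\lambda_*+\gamma)$ makes at least $cL_*\epsilon^{-2}\log n$ products.*

### 3.5 Embedding with general weighing functions

Assume $0<\Phi<\infty$. Fix a pair $(\tau,D)$ that attains at least half the supremum in (3), and write $L=L(\tau,D)$. Then $1\le L\le\Phi$ and $\tau D\ge\delta$. Put
$$g=f^2+D^2,\qquad F(h)=g(T_3(h)),\qquad K=4\lceil C\log(1/\delta)\rceil .$$
We have $D^2\le F\le2$ on $[-1,1]$. Since $T_3$ already maps $[-1/2,1/2]$ onto $[-1,1]$, this substitution leaves room to perturb any eigenvalue.

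We will verify (8) and (11) with
$$\Delta\ge c\tau,\qquad M\ge D^2,\qquad cL/K\le1/\eta\le L,\qquad\kappa\le K.\tag{13}$$

Suppose first that $L<2400K$. No constant approximates $g$ to relative error $\tau$, so $\sup g>(1+\tau)\inf g$. Take $S(t)=T_3(t)$, $M=\sup g$ and $G=F/M$. Then (13) holds with $\Delta=\tau/2$ and $\eta=1$.

From now on let $\nu=\lfloor L/6K\rfloor\ge400$ and $a=\pi/\nu$.

*Finding a short interval where approximation fails.* We claim that for some $h_0\in[-1/2,1/2]$, no polynomial $P$ of degree at most $K$ satisfies
$$F\le P\le(1+\tau/2)F\quad\text{on }[h_0-a,h_0+a].\tag{14}$$
We use the probability density
$$\psi_{N,K}(\theta)=c_{N,K}\Big(\frac{\sin N\theta}{N\theta}\Big)^{2K},\qquad c_{N,K}\le CN\sqrt K,\tag{15}$$
whose Fourier transform is supported in $[-2KN,2KN]$.

Divide $[\pi,2\pi]$ into $\nu$ intervals of length $a$, with midpoints $\theta_l$. Let $\chi_l$ be the indicator of the $l$-th interval convolved with $\psi_{8/a,K}$. If the claim is false, choose $P_l$ satisfying (14) for $h_0=\cos(\theta_l/3)$, and set
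$$\Psi(\theta)=\sum_l\ \sum_{\theta'=\pm\theta+2\pi j}\chi_l(\theta')\,P_l(\cos(\theta'/3)).$$
The inner sum runs over both signs and all integers $j$. By Poisson summation, $\Psi$ is an even trigonometric polynomial of degree at most $16K/a+K/3<L$.

The weights $\chi_l(\theta')$ sum to one, and $F(\cos(\theta'/3))=g(\cos\theta)$ in every term. Put $u=|\theta'-\theta_l|/a$. The terms with $u\le1$ contribute at most $\tau g(\cos\theta)/2$ to $|\Psi(\theta)-g(\cos\theta)|$.

For $u>1$, Chebyshev's growth bound gives $|P_l-F|\le5(2u)^K$ at $\cos(\theta'/3)$, while (15) gives $\chi_l(\theta')\le C\sqrt K(4u)^{-2K}$. Only $O(1)$ terms have $u$ in any given unit interval. These terms therefore contribute at most $C\sqrt K\,8^{-K}\le\tau D^2/2$.

Thus $\Psi$ approximates $g(\cos\theta)$ to relative error $\tau$. This contradicts the definition of $L$ and proves the claim.

*Choosing two measures with equal moments.* Write $\mathcal W_r=[h_0-ra,h_0+ra]$. Let $\rho_j$ be the least $\rho$ for which some polynomial of degree at most $j$ satisfies
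$$P\ge F\text{ on }\mathcal W_4,\qquad P\le\rho F\text{ on }\mathcal W_1.\tag{16}$$
The minimum is attained, by compactness. The sequence $\rho_j$ is nonincreasing, $\rho_0\le2/D^2$, and $\rho_K>1+\tau/2$ by the claim. Since $2^{K/4}>2/D^2$, some even $j\in(K/2,K]$ has $\rho_{j-1}\le2\rho_j$. Fix this $j$, and put
$$\rho=\max(1+\tau/2,\ \rho_j/2)<\rho_j .$$

By Helly's theorem, (16) is already infeasible on some $j+2$ points of $\mathcal W_4$. The theorem applies to this infinite family because the constraints at $j+1$ points of $\mathcal W_1$ define a compact set.

On the $j+2$ points, polynomials of degree at most $j$ form the kernel of the divided difference, a functional whose weights are nonzero and alternate in sign. The convex set of values allowed by (16) misses this kernel. We may therefore orient the functional to be positive on that set, and normalize it as a difference $\mu^+-\mu^-$ of probability measures.

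Each measure has $\kappa=j/2+1$ atoms, and their moments agree through degree $j$. Values outside $\mathcal W_1$ have no upper bound in (16), so $\mu^-$ is supported in $\mathcal W_1$. Positivity at the extreme allowed values gives
$$\mu^+(F)>\rho\,\mu^-(F).\tag{17}$$

*Joining the measures by a rank-one perturbation.* Moments through degree $2\kappa-2$ determine every entry of a $\kappa\times\kappa$ Jacobi matrix except the last diagonal entry. So the Jacobi matrices of $\mu^-$ and $\mu^+$ are $A(0)$ and $A(t_+)$ in a family
$$A(t)=A(0)+\tfrac t4e_\kappa e_\kappa^T .$$
Their last diagonal entries lie in $\mathcal W_1$ and $\mathcal W_4$, so $|t_+|\le20a<1/2$. For $|t|\le1$ we have $\|A(t)\|\le1$.

Let $\mu_t$ be the spectral measure of $A(t)$ at $e_1$. Its moments through degree $j$ do not depend on $t$. By interlacing, at most one of its atoms lies outside $\mathcal W_1$.

We need a bound on $\mu_t(F)$ that is uniform in $t$. Integrating $T_{j/2}((h-h_0)/a)^2$ shows that the mass of $\mu_t$ outside $\mathcal W_2$ is at most $T_{j/2}(2)^{-2}\le2^{-j}\le D^2$.

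If $\mu_t$ has an atom $z\notin\mathcal W_4$, put $k(h)=1-(h-h_0)/(z-h_0)$. Otherwise put $k=1$. Then $k\ge0$ on $\mathcal W_4$, $k\ge1/2$ on $\mathcal W_2$, and $k\le5/4$ on $\mathcal W_1$. Let $P$ attain $\rho_{j-1}$. The polynomial $kP$ has degree at most $j$ and is nonnegative on the support of $\mu_t$. Hence
$$\mu_t(F)\le2D^2+2\mu_t(kP)=2D^2+2\mu^-(kP)\le2D^2+3\rho_{j-1}\mu^-(F)\le14\mu^+(F).$$
The last step uses $\rho_{j-1}\le4\rho$ and (17).

Now take
$$S(t)=T_3(A(t)),\qquad M=14\mu^+(F),\qquad G(t)=\mu_t(F)/M .$$
A product with $S(X)$ costs three products with $X$, and (11) holds. By (17),
$$G(t_+)-G(0)\ge(1-1/\rho)/14\ge\tau/42 .$$
This establishes (13) with $\eta=20a$. Applying Lemma 3 with $\xi=c\,\xi_D$ gives the following.

**Theorem 2.** *Let $f:[-1,1]\to[-1,1]$ be Borel, let $0<\epsilon,\delta\le c$, and suppose that $0<\Phi<\infty$ and $n\ge(\Phi/\epsilon\delta)^C$. Every algorithm that is $(c\epsilon,c\delta)$-accurate on $[-1,1]$ makes at least $c\,\Phi\log n/\log(1/\delta)$ products.*

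## 4 Matching algorithms

Both algorithms pass many vectors through coarse filters and fewer vectors through fine ones.

For $\alpha\le1/2$, an *$\alpha$-sketch* is a normalized random sign matrix $\Omega$ with $\lceil C\alpha^{-2}\log n\rceil$ columns. By the JL lemma [2] and polarization, on any fixed plane it satisfies
$$|\langle\Omega^Tu,\Omega^Tv\rangle-\langle u,v\rangle|\le\alpha\|u\|\|v\|\tag{18}$$
with probability at least $1-n^{-10}$. We use (18) on fewer than $n^4$ planes and assume that it holds on all of them.

Fix a pair of indices, with unit vector $x$ and distance $d$. For a polynomial $p$, the vector $\Omega^Tp(S)x$ is read from two rows of $p(S)\Omega$, so all pairs share the same products.

**Leading eigenvectors.** In the coordinate $\theta=\arccos\lambda$, the spectrum is at distance at least $\gamma/2w$ from the threshold. The kernel (15) with $N=4w/\gamma$ has mass at most $C\sqrt K4^{-K}$ beyond that distance. Convolving it with $f(\cos\theta)$ approximates $f$ to within any $\delta'\le1$, with degree $O((w/\gamma)\log(2/\delta'))$.

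For $0\le j\le\lceil\log_4(1/\epsilon)\rceil$, let $p_j$ be such a polynomial with error $4^{-j}\delta/\epsilon$, and let $\Omega_j$ be a $2^j\epsilon$-sketch. With $p_{-1}=0$, return
$$\hat d=\sum_j\big(\|\Omega_j^Tp_j(S)x\|-\|\Omega_j^Tp_{j-1}(S)x\|\big).$$
On a plane where (18) holds, the function $u\mapsto\|\Omega^Tu\|-\|u\|$ has gradient of norm $O(\alpha)$ away from zero, so it is $O(\alpha)$-Lipschitz. Consequently
$$|\hat d-d|\le C\epsilon(d+\delta/\epsilon)+C\sum_{j\ge1}2^j\epsilon\cdot4^{-j}\delta/\epsilon+\delta\le C(\epsilon d+\delta).$$
The number of products is at most
$$C\sum_j4^{-j}\epsilon^{-2}\log n\cdot\frac w\gamma\Big(j+\log\frac{2\epsilon}\delta\Big)=O(L_*\epsilon^{-2}\log n).$$
Dividing both errors by the same constant gives (1). When $\delta\le\epsilon^2$, we have $\log(2/\delta)=O(\log(2\epsilon/\delta))$, and a single filter is enough.

**Theorem 3.** *Under the assumptions of Theorem 1, $O(L_*\epsilon^{-2}\log n)$ products suffice. For $\delta\le\epsilon^2$, the algorithm of [1] attains this bound when run with the filter above.*

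**General weighing functions.** Let $\|S\|\le1/1.01$ and $\Lambda=\log(\Phi/\epsilon\delta)$. For each power of two $D\in[4\delta,1]$, we estimate $x^Tg(S)x=d^2+D^2$, where $g=f^2+D^2$.

For $1\le j\le\log_2(1/\xi_D)$, let $P_j$ approximate $g$ to relative error $2^{-j}$, with degree
$$L_j=L(2^{-j},D)\le(2^j\xi_D)^2\,\Phi .$$
Put $P_0=0$ and $R_j=P_j-P_{j-1}$, so that $|R_j|\le6\cdot2^{-j}P_j$ on $[-1,1]$. To sketch $R_j$ cheaply, we split it into products in which one factor is small.

By the Fejér–Riesz theorem, $P_j(\cos\theta)=|a(e^{i\theta})|^2$ for a real polynomial $a$ of degree at most $L_j$ with no zero in the closed unit disc. Consider the linear map $b\mapsto\operatorname{Re}(b\bar a)$ from real polynomials to cosine polynomials, both of degree at most $L_j$. It is injective, because $b/a$ is holomorphic in the disc and real at zero. Hence it is onto, and $R_j=\operatorname{Re}(b\bar a)$ for some such $b$.

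On the circle, $\operatorname{Re}(b/a)=R_j/P_j$. This function is $O(2^{-j})$, and by Bernstein's inequality its derivative in $\theta$ is $O(2^{-j}L_j/D^2)$. Splitting the integral for its conjugate function at distance $D^2/(L_j+1)$ gives
$$|b|\le C2^{-j}\Lambda|a| .$$

Write $a(e^{i\theta})=a_1(\lambda)+i\sin\theta\,a_2(\lambda)$ with $\lambda=\cos\theta$, and similarly for $b$. Then
$$R_j=a_1\cdot b_1+a_2\cdot(1-\lambda^2)b_2 .$$
For $|\lambda|\le1/1.01$ we have $|\sin\theta|\ge1/8$. So in each of the two products, the first factor is $O(\sqrt g)$ and the second is $O(2^{-j}\Lambda\sqrt g)$.

Estimate the two corresponding inner products using a sketch with $\alpha=2^j\xi_D/\Lambda^2$. By (18), this gives $x^TR_j(S)x$ with error $O(\xi_D/\Lambda)(d^2+D^2)$. It costs $O(L_j\alpha^{-2}\log n)=O(\Phi\Lambda^4\log n)$ products. Summing over $j$ gives a number $E_D$ with
$$|E_D-d^2-D^2|\le C\xi_D(d^2+D^2).\tag{19}$$
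There are $O(\Lambda^2)$ pairs $(D,j)$ in all.

Return any $\hat d\in[0,1]$ that satisfies (19) in place of $d$ for every $D$. The true distance is one such number. Let $u=\max(d,\hat d)$. If $u\le4\delta$, the error is at most $4\delta$. Otherwise, (19) at the scale $D\in[u,2u)$ gives
$$|\hat d-d|\le|\hat d^2-d^2|/u\le C(\epsilon u+\delta).$$
Since $u\le d+|\hat d-d|$ and $\epsilon\le c$, the error is $O(\epsilon d+\delta)$.

**Theorem 4.** *Under the assumptions of Theorem 2, there is an algorithm that is $(C\epsilon,C\delta)$-accurate on $[-1/1.01,\,1/1.01]$ and makes $O(\Phi\log n\,\log^6(\Phi/\epsilon\delta))$ products.*

**Recovering coordinates.** The multilevel algorithms return distances. To obtain points, find a Gram matrix whose distances satisfy the accuracy guarantee in place of the $d_{ij}$. This is a feasible semidefinite program. A JL projection then gives an embedding in dimension $O(\epsilon^{-2}\log n)$, with errors larger by a constant factor. This step uses no further products, but we do not claim that it runs in nearly linear time.

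## 5 Examples

**Commute time weights.** Let $f(x)=1/\sqrt{1-x}$ and $\Sigma=[-1,1-\gamma]$, with $0<\gamma\le1/4$. The scalar family $S(t)=1-\gamma-t^2$ satisfies (11) with $D=0$, $M=1/\gamma$ and $G(t)=\gamma/(\gamma+t^2)$. We have $G(0)-G(\sqrt\gamma)=1/2$. By Lemma 3, relative accuracy $\epsilon\le c$ requires $\Omega(\gamma^{-1/2}\epsilon^{-2}\log n)$ products on general symmetric matrices with this spectrum, once $n\ge(\gamma\epsilon)^{-C}$.

**A function for which one filter is wasteful.** Let $f(x)=(1+|x|)/2$, $\delta=\epsilon$ and $\|S\|\le1/1.01$. Uniform approximation to error $O(\epsilon)$ needs degree $\Omega(1/\epsilon)$, by Bernstein's theorem. The guarantee of [1] therefore costs order $\epsilon^{-3}\log n$ products. Jackson's theorem gives $L(\tau,D)=O(1/\tau)$, so $\Phi=O(\epsilon^{-2})$. For $n\ge\epsilon^{-C}$, Theorem 4 reduces the cost to $O(\epsilon^{-2}\log n\,\log^6(1/\epsilon))$.

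## 6 Conclusion

For leading eigenvectors, in the range of Theorem 1 and with $\delta\le\epsilon^2$, no algorithm based on matrix-vector products improves on compressive spectral embedding with a good filter by more than a constant factor. For a general weighing function, the possible improvement is described by (3), up to the logarithmic factors, error constants and norm margin in Theorems 2 and 4.

Our hard matrices are dense and have many leading eigenvectors. The bounds therefore leave room for methods that exploit a small number of such eigenvectors, or that read the edges of a sparse graph directly.
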